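# Optimal Mistake Bound Learning is Hard in the Plane

Claude

*Autonomous unpublished manuscript*

## Abstract

Frances and Litman [FL98] gave evidence that no polynomial-time algorithm learns every explicitly given class with the least possible number of mistakes. We ask how simple the hard classes can be, and find a boundary between dimensions one and two.

We give polynomial-time optimal learning algorithms for all classes of VC-dimension one and for arbitrary classes of intervals on a line. In contrast, optimal learning of classes of VC-dimension two is polynomially equivalent to optimal learning of arbitrary classes.

The hardness persists in the plane. Under the Exponential Time Hypothesis, a given family of quadrants, or of halfplanes, over a finite planar point set cannot be learned optimally in time $n^{o(\log n)}$ per round. Nor can its Littlestone dimension be computed in that time. This matches the $n^{O(\log n)}$ upper bound for arbitrary classes.

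## 1 Introduction

A learner often knows that the rule it is trying to predict has a simple shape. For example, the rule may say that two measurements are both below their thresholds, or that a point of the plane lies below a line. One may hope that such knowledge makes the best strategy easy to find.

In the Mistake Bound (MB) model of Littlestone [Lit88], the least number of mistakes that a learner can guarantee on a class $C$ is a combinatorial parameter $K(C)$, now called the Littlestone dimension. Following [FL98], we call it the K-dimension. For a class given as a matrix with $n$ entries, it can be computed in time $n^{O(\log n)}$.

Our main result is that this time is necessary, up to the constant in the exponent, for both of the shapes just mentioned. The result assumes the Exponential Time Hypothesis (ETH), and applies to optimal learning as well as to computing $K$.

Frances and Litman [FL98] proved that these two tasks are polynomially equivalent. They also reduced to them the VC-Dimension Problem, which is LOGNP-complete [PY96]. Manurangsi and Rubinstein [MR17] and Manurangsi [Man23] later showed that $K$ is hard to approximate. These results concern unrestricted classes. The closest to ours is the reduction of [FL98]. Each of its vectors is obtained from a tree-like class by altering at most three blocks of points, and this keeps the VC-dimension below some constant. It does not identify the least such constant or give a geometric class.

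Exact results for geometric classes point in the other direction. Maass and Turán [MT92] determined $K$ for thresholds. Daga and Ramu [DR26] recently determined it for the class of all intervals and for the class of all unions of $j$ intervals. A related problem, finding a smallest decision tree with axis-parallel cuts, is polynomial in every fixed dimension [KLM+22].

In the first part of the paper we compute $K$ in polynomial time for every class of VC-dimension one and for every class of intervals. In the second part we reduce the general problem to classes of VC-dimension two, and prove the lower bound in the plane. Both hardness results hold already for the question whether $K(C)=\log|C|$, that is, whether the bound of the Halving algorithm is the best possible.

As in [FL98], the class is part of the input. Our hard classes consist of selected quadrants or halfplanes. We do not settle the case of the class of *all* halfplanes over a given point set.

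## 2 Optimal Learning in Dimension One

A *class* $C$ is a set of Boolean functions, called *vectors*, over a finite set $X$ of *points*. Its size is $n=|C|\cdot|X|$. We identify a point $x$ with the set $\{c\in C\mid c(x)=1\}$. The point *splits* a set $S\subseteq C$ if both $S\cap x$ and $S\setminus x$ are nonempty, and is *constant* on $S$ otherwise. It *halves* $S$ if these two sets have equal size. Logarithms are to base two.

### 2.1 The Model and the K-dimension

The learner is given $C$, and the target is an unknown member of $C$. In each round the learner is shown a point, predicts the value of the target there, and is told the true value. Learners are deterministic.

**Definition 1:** Put $K(\emptyset)=-1$. Every nonempty $S\subseteq C$ has $K(S)\ge0$. For $k\ge 0$, we have $K(S)\ge k+1$ iff some point $x$ satisfies $K(S\cap x)\ge k$ and $K(S\setminus x)\ge k$. The *K-Dimension Problem* asks, given $C$ and $k$, whether $K(C)\ge k$.

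Clearly $K(S)\le\log|S|$ for nonempty $S$. We call $S$ *perfect* if equality holds. Thus a perfect set is a singleton or is halved by some point into two perfect sets.

**Theorem 1:** (Littlestone [Lit88]) The least worst-case number of mistakes of a learner for $C$ is $K(C)$. It is attained by keeping the set $S$ of vectors consistent with the past, and predicting 1 on $x$ iff $K(S\cap x)>K(S\setminus x)$.

An algorithm is *optimal* on a family of classes if it makes at most $K(C)$ mistakes on every class $C$ of the family.

### 2.2 Classes of VC-dimension One

The VC-dimension $VC(C)$ is the largest number of points on which $C$ realizes all patterns of values. The next proof uses the tree structure of classes of VC-dimension one [Ben15], together with a labeling reminiscent of edge rankings of trees.

**Lemma 1:** If $VC(C)\le1$, then $K(C)$ can be computed in polynomial time.

**Proof:** Complementing a point changes neither dimension, so we may assume that $C$ contains the zero vector. Any two points are then nested or disjoint. Hence the distinct nonempty points, together with $C$, form a tree $T$ under inclusion. Attach each vector to the smallest node containing it, and associate each point with the edge above it. For a connected subtree $T'$, let $C(T')$ be the set of vectors attached to its nodes. A point whose edge is outside $T'$ is constant on $C(T')$.

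A *$k$-marking* of $T'$ gives the mark 0 to the nodes that hold a vector, and marks from $\{1,\dots,k\}$ to some edges. For each $j\le k$, every component left by deleting the edges with marks greater than $j$ must contain the mark $j$.

We claim that $K(C(T'))\ge k$ iff $T'$ has a $k$-marking. This is clear for $k=0$. Let $k\ge1$. If $K(C(T'))\ge k$, give the mark $k$ to the edge of a point witnessing this, and mark its two sides by induction. Conversely, a $k$-marking has an edge marked $k$. Each side of this edge contains a whole component of the forest obtained by deleting all edges marked $k$. These components are $(k-1)$-marked, so both sides have K-dimension at least $k-1$.

We search for a $k$-marking of $T$ from the leaves up. Consider a marking of the subtree of a node $A$ in which, for every $j$, all components not containing $A$ meet the requirement. Its *record* is the set of those $j$ for which the component of $A$ contains the mark $j$.

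An unmarked edge above $A$ passes the record to the parent unchanged. The edge may be marked $i$ only if the record contains $0,\dots,i-1$. In that case it passes the record with these numbers removed and with $i$ added. The record of a node is the union of the records passed by its children, with 0 added if the node holds a vector.

We may assume $k\le\log|C|$, so there are at most $2|C|$ records. By adding children one at a time, we find the attainable records of every node in polynomial time. A $k$-marking exists iff the root attains $\{0,\dots,k\}$. □

### 2.3 Classes of Intervals

**Lemma 2:** If $X=\{1,\dots,N\}$ and every vector of $C$ is an interval, possibly empty, then $K(C)$ can be computed in polynomial time.

**Proof:** Consider the subclasses obtained by confining the left endpoint to $[l_1,l_2]$ and the right endpoint to $[r_1,r_2]$, where $l_2\le r_1$. There are $O(N^4)$ of them, and a point that splits one of them splits it into two others. So Definition 1 gives all their dimensions in polynomial time. They include the class $C(a,y,b)$ of the intervals that contain $y$ and lie strictly between $a$ and $b$.

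By repeated use of Definition 1, $K(C)\ge k$ iff there are points $y_k,\dots,y_1$ such that:

1. For each $j\geq 1$, the intervals that contain $y_j$ and avoid $y_k,\dots,y_{j+1}$ form a class of K-dimension at least $j-1$.
2. Some interval of $C$ avoids all these points.

The class in the first condition is $C(a,y_j,b)$, where $a$ and $b$ are the neighbors of $y_j$ among $0,N+1,y_k,\dots,y_{j+1}$.

For $J\subseteq\{0,\dots,k\}$, define a statement $P(a,b,J)$ as follows. If $J=\emptyset$, it is true. If $J=\{0\}$, it says that some interval of $C$ is a subset of $(a,b)$. Otherwise let $j=\max J$. It then says that, for some $a<y<b$ and some partition $J\setminus\{j\}=J_1\cup J_2$,
$$K(C(a,y,b))\ge j-1,\qquad P(a,y,J_1),\qquad P(y,b,J_2).$$
Then $K(C)\ge k$ iff $P(0,N+1,\{0,\dots,k\})$ holds. Evaluating all these statements takes $O(N^33^k)$ steps, which is polynomial for $k\le\log|C|$. □

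Both families are closed under taking subclasses. Hence Theorem 1 and the two lemmas give:

**Theorem 2:** There are polynomial-time optimal MB learning algorithms for the classes of VC-dimension at most one and for the classes of intervals.

## 3 Optimal Learning in Dimension Two

**Definition 2:** $C$ is a *quadrant class* if its points and vectors can be given coordinates in the plane so that $c(x)=1$ iff $x_1\le c_1$ and $x_2\le c_2$.

Our two hardness results pass through one intermediate problem, in which integers flow down a shallow tree.

**Definition 3:** A *network* is a rooted tree with three kinds of nodes. A *gate* has one child. A *fork* has two children, called *inner* and *outer*. An *end* is a leaf, and its parent is a gate.

Each gate *emits* a left wire and a right wire, and has a finite *list* of pairs of integers, the permitted values of these wires. Each gate *reads* at most two wires, emitted by its proper ancestors. If a wire has readers, they have positive *shares* that sum to one. We require:

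1. A share of a wire times a listed value of that wire is an integer.
2. A wire with no reader has no listed value other than 0.
3. A wire with several readers is the left wire of a gate that reads exactly one wire.

A *flow* chooses a pair from every list. A gate *receives* the sum of its shares of the values of the wires it reads. The flow is *valid* if, at every gate, the two chosen values sum to the amount received.

Throughout, $D$ is the depth of the network, and $B\ge1$ is an integer that bounds the absolute values in its lists.

**Definition 4:** A network is *planar* if its root is a gate and each node has a sequence of wires, its *frontier*, with the following properties.

1. The frontier of the root is empty. Every other gate reads one wire, or two adjacent wires, of its frontier.
2. The frontier of the child of a gate is obtained by replacing the wires read with the left and right wires emitted, in this order. Wires with no reader are omitted.
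3. A fork passes an interval of its frontier to its inner child, and the remaining wires, in order, to its outer child.

In a planar network every wire has at most one reader.

### 3.1 Reductions into Networks

**Lemma 3:** An instance of the K-Dimension Problem can be transformed in polynomial time into a network that has a valid flow iff the instance is positive. Moreover, $2^DB$ is polynomial in the size of the instance.

**Proof:** Frances and Litman [FL98] reduce the K-Dimension Problem, in polynomial time, to the Sparse Spider Coloring Problem. An instance of the latter explicitly lists a complete binary tree, of depth $d$ say, and an alphabet $\Sigma=\{0,\dots,N-1\}$. Each leaf $z$ names two distinct proper ancestors $u_z$ and $v_z$, and for each of them a relation that its color and the color of $z$ must satisfy. Eliminating the color of $z$ leaves a relation $Q_z\subseteq\Sigma^2$. The question is whether the non-leaves can be colored so that, for every $z$, the colors of $u_z$ and $v_z$ satisfy $Q_z$.

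Let each leaf $z$ give weight $N$ to $u_z$ and weight 1 to $v_z$. Let $w_u$ be the total weight given to $u$. Turn every non-leaf $u$ into a fork. If $w_u>0$, precede the fork by three gates, in whose lists $\sigma$ ranges over $\Sigma$:

- The first reads nothing and lists the pairs $(w_u\sigma,-w_u\sigma)$.
- The second reads the left wire of the first and lists $(w_u\sigma,0)$. Call its left wire $u^+$.
- The third reads the right wire of the first and lists $(-w_u\sigma,0)$. Call its left wire $u^-$.

Replace each leaf $z$ by three gates and an end. These gates have share $N/w_{u_z}$ in $u_z^\pm$ and share $1/w_{v_z}$ in $v_z^\pm$:

- The first reads $u_z^+$ and $v_z^+$, and lists $(N\sigma+\tau,0)$ for $(\sigma,\tau)\in Q_z$.
- The second reads the left wire of the first and $u_z^-$, and lists $(\tau,0)$ for $\tau\in\Sigma$.
- The third reads the left wire of the second and $v_z^-$, and lists $(0,0)$.

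In a valid flow, the gates of $u$ choose one color $\sigma_u$. The first gate of $z$ receives $N\sigma_{u_z}+\sigma_{v_z}$, which it can emit iff $(\sigma_{u_z},\sigma_{v_z})\in Q_z$. Its other two gates can then always be satisfied. Finally, $D\le4d+3$, and we may take $B=2^dN^2$. □

The next reduction starts from a form of the grid tiling problem of Marx [Mar07] and cuts the grid by nested dissection [Geo73]. Two values cross each other as the digits of one number. Planar flows with prescribed values have served in hardness proofs before; see [JKK+23].

**Lemma 4:** A graph with $s$ vertices can be transformed, in time $2^{O(\sqrt s)}$, into a planar network with $2^DB=2^{O(\sqrt s)}$ that has a valid flow iff the graph is 3-colorable.

**Proof:** Let $p$ be the least number of the form $2^j-1$ with $p\ge\sqrt s$. Divide the vertices into $p$ groups of size at most $\lceil\sqrt s\rceil$. Encode the colorings of each group by numbers in $\Sigma=\{0,\dots,N-1\}$, where $N=3^{\lceil\sqrt s\rceil}$. Let $Q_{ij}$ consist of the pairs $(\sigma,\tau)$ of colorings of groups $i$ and $j$ that color their union properly, with $\sigma=\tau$ if $i=j$. The graph is 3-colorable iff there are $\sigma_1,\dots,\sigma_p$ and $\tau_1,\dots,\tau_p$ such that $(\sigma_i,\tau_j)\in Q_{ij}$ for all $i,j$.

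A *block* of the $p\times p$ grid is given by an interval of rows and an interval of columns. Its *boundary* is a cyclic sequence of wires, one at each extremity of each of its rows and columns, in clockwise order. Values on the boundary are *well formed* if each top, bottom, left or right wire has a value of the form $\tau$, $-\tau$, $N\sigma$ or $-N\sigma$, respectively, with $\sigma,\tau\in\Sigma$. They *solve* the block if the two wires of each row $i$ give the same $\sigma_i$, the two wires of each column $j$ give the same $\tau_j$, and $(\sigma_i,\tau_j)\in Q_{ij}$ throughout the block.

Suppose that the current frontier is the boundary of a block, opened at an arbitrary place. We build a subtree to which well-formed values extend validly iff they solve the block.

To cut the block along its middle column $j$, call the top wire of this column the *tip*. For each row $i$, from top to bottom, add two gates. The first reads the tip and lists
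$$(-N\sigma,\ N\sigma+\tau),\qquad(\sigma,\tau)\in Q_{ij}.$$
The second reads the right wire of the first and lists all pairs $(\tau,N\sigma)$ with $\sigma,\tau\in\Sigma$. Its left wire is the new tip. The number $N\sigma+\tau$ determines $\sigma$ and $\tau$. So the two gates replace a tip of value $\tau$ by three wires of values $-N\sigma,\tau,N\sigma$, for any $\sigma$ with $(\sigma,\tau)\in Q_{ij}$.

The last tip and the bottom wire of column $j$ divide the resulting cyclic sequence into two arcs. These arcs are the boundaries of the blocks on the two sides of the column. In the frontier, one arc is exactly the interval between the two wires. Add a fork that passes this interval to its inner child. At the outer child the two wires are adjacent. Let this child be a gate that reads both and lists only $(0,0)$. It checks that they give the same $\tau$, and leaves the boundary of the other block, opened at some place. Continue recursively in both branches.

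A cut along the middle row is made in the same way, from left to right. The first tip is the left wire of the row. The two lists consist of the pairs $(\tau,N\sigma-\tau)$ with $(\sigma,\tau)\in Q_{ij}$, and of all pairs $(N\sigma,-\tau)$.

Alternate the two kinds of cuts, starting with a column. The recursion stops at blocks with one row and no column. There, a gate with the single pair $(0,0)$ reads both boundary wires and is followed by an end. By induction, the subtrees have the required property. The depth is $O(p+p/2+p/4+\cdots)=O(p)$.

It remains to create the boundary of the whole grid. Start the network with a path of $4p-1$ gates, each but the first reading the right wire of its parent. Their left wires, followed by the last right wire, form the boundary. Put $B=4pN^2$, and let these gates list all pairs bounded by $B$ that are well formed on the boundary wires. They produce exactly the well-formed values with sum zero. Values that solve the grid have sum zero, so the lemma follows. □

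### 3.2 From Networks to the K-dimension

We now turn a network into a class. The value of a wire will be represented by the number of its vectors that are still consistent. Conservation at a gate will mean that a certain point halves the consistent vectors. As with the lean classes of [FL98], counting will force the order in which points are used.

Fix a network. Put
$$t=2^{D+1},\qquad\beta=2tB,\qquad m=D+\lceil\log(32\beta)\rceil.$$
The network has fewer than $t$ nodes. For a node $v$, put $H_v=2^{m-\mathrm{depth}(v)}$. Let $b_v$ be $B$ times the number of pairs $(e,g)$ such that $e$ is a wire emitted by a proper ancestor of $v$, and $g$ is a reader of $e$ in the subtree of $v$. Then $0\le b_v\le\beta$.

**The vectors.** A *chain* is a sequence of new vectors. An end $v$ owns two chains of length $H_v/2$. A gate $g$ with child $g'$ owns three chains $L_g,M_g,R_g$, where
$$|L_g|=|R_g|=3\beta,\qquad |M_g|=H_g/2-b_g+b_{g'}-6\beta.$$
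We identify $L_g$ and $R_g$ with the two wires of $g$. The chains $M_g$ and the chains of the ends are called *heavy*. Each heavy chain has at least $16\beta$ vectors.

Let $U_v$ be the set of vectors owned in the subtree of $v$. Induction from the ends gives $|U_v|=H_v-b_v$. In particular, there are $2^m$ vectors in all.

Consider a wire with $\rho$ readers. Its *residue* for a listed value $a$ consists of its last $\rho B+a$ vectors. This number lies between 0 and $\beta$. If $\rho>0$, *allot* every vector of the wire to one reader, so that for each listed $a$, a reader with share $q$ gets exactly $B+qa$ vectors of the residue. This can be done by treating the values in increasing order: the numbers $B+qa$ are nonnegative integers, increase with $a$, and sum to $\rho B+a$.

Let $I_g$ and $J_g$ be the sets allotted to $g$ from the first and the second wire it reads. In a planar network these wires are taken in frontier order. If $g$ reads one wire, put $J_g=I_g$. If it reads none, both sets are empty. Let $V_v$ consist of $U_v$ and all vectors allotted to gates in the subtree of $v$.

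**The points.** Each node has the following *standard points*.

- An end has the nonempty prefixes of each of its two chains.
- A fork has the single point $V_w$, where $w$ is its inner child.
- A gate $g$ has points of three types:
  - (a) $I_g$ together with a nonempty prefix of the concatenation $M_gL_g$;
  - (b) $J_g$ together with a nonempty prefix of $R_g$;
  - (c) for each listed pair, the set $I_g\cup J_g\cup L_g\cup M_g\cup R_g$ with the two corresponding residues removed.

Fork points and points of type (c) are *wide*. All other points are *narrow*.

In the plane, a point will unavoidably contain additional vectors. The next definition says which additions are harmless.

**Definition 5:** A *realization* of the network is a class obtained by replacing each standard point $x$, of a node $u$, with a set $\hat x$ such that:

- (R1) $\hat x\cap V_u=x$.
- (R2) $\hat x$ is constant on $U_v$ whenever $u$ and $v$ are incomparable in the tree.
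- (R3) If $x$ is wide, $\hat x$ is constant on every heavy chain. If $x$ is narrow, $\hat x$ meets no heavy chain of another node.

The choice $\hat x=x$ satisfies these conditions, and we call it the *standard realization*.

Fix a realization $C$. By (R1), any two vectors are separated by a point of the lowest common ancestor of their owners. Hence $|C|=2^m$.

Suppose that pairs have been chosen at all gates above $v$. The *position* $S_v$ consists of $U_v$ and those vectors of $V_v$ that lie in the chosen residues. The position at the root is $C$.

**Lemma 5:**

1. The point of a fork divides the position of the fork into the positions of its children.
2. Let a gate $g$, with child $g'$, receive the amount $f$. Let $x$ be its point for the pair $(a,b)$. Then $S_g\setminus\hat x$ is the position $S_{g'}$ obtained by choosing $(a,b)$, and
$$|S_g\cap\hat x|=H_g/2+f-a-b.$$

**Proof:** By (R1) we may use the standard points, for which the set identities follow from the definitions. Suppose that $g$ reads $k$ wires, and that its own wires have $\rho$ and $\rho'$ readers. Then $|S_g\cap(I_g\cup J_g)|=kB+f$, and so
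$$|S_g\cap x|=kB+f+|M_g|+6\beta-(\rho+\rho')B-a-b.$$
Now substitute the value of $|M_g|$ and use $b_{g'}-b_g=(\rho+\rho'-k)B$. □

Note also that $|S_g\cap(I_g\cup J_g)|\le4B\le\beta$.

**Lemma 6:** Let $v$ be a gate or a fork, and suppose that $|S_v|=H_v$. If $\hat x$ halves $S_v$, then $x$ is a wide point of $v$.

**Proof:** Let $x$ belong to the node $u$. Since $|U_v|\ge H_v-\beta>H_v/2$, the point $\hat x$ must split $U_v$. The standard points of a proper ancestor of $v$ are constant on $U_v$. So (R1) and (R2) imply that $u$ is in the subtree of $v$.

Suppose that $u\ne v$. By (R1), $\hat x$ misses an entire heavy chain inside $U_u$. For a gate, take a chain of an end below it. For a fork, take a chain of an end below its outer child. For an end, take its other chain. If $x$ is wide, then $\hat x$ also contains an entire heavy chain inside $U_u$.

If $v$ is a gate, put $Y=M_v$. If it is a fork, put $Y=U_w$, where $w$ is the child whose subtree does not contain $u$. In both cases $Y\subseteq S_v\setminus U_u$ and $|Y|\ge H_v/2-7\beta$. By (R2) and (R3), either $\hat x$ misses $Y$, or $x$ is wide and $\hat x$ contains $Y$. Thus one side of $\hat x$ contains $Y$ and a further heavy chain. This side has at least $H_v/2+9\beta$ vectors of $S_v$, a contradiction.

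Hence $u=v$. A narrow point of a gate $v$ contains at most $\beta+|M_v|+3\beta\le H_v/2-\beta$ vectors of $S_v$. So $x$ is wide. □

**Lemma 7:** In the setting of Lemma 5(2), if $f=a+b$, then $F=S_g\cap\hat x$ is perfect.

**Proof:** Call a sequence of vectors *free* in a set $G$ if each of its nonempty prefixes is the intersection of $G$ with a point. Suppose that $|G|$ is a power of two and that $G$ is the disjoint union of two free sequences, one of which may be empty. Then $G$ is perfect. Indeed, if $|G|>1$, cut off the first $|G|/2$ vectors of the longer sequence. Both halves have the same form, and induction applies.

Let $I,J,L,R$ be the intersections of $F$ with $I_g,J_g,L_g,R_g$, each in the order of its chain. The sequences $I$ and $J$ are free in $F$. To see this, let $u$ emit a wire read by $g$. Each nonempty prefix of that wire, together with a subset of $I_u\cup J_u\cup M_u$, is a narrow point of $u$. Since $F\subseteq V_u$ and $F$ is disjoint from $I_u\cup J_u\cup M_u$, the claim follows from (R1).

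The points of type (a) now show that the concatenation $I\,M_g\,L$ is free in $F$. By Lemma 5, $|F|=H_g/2\ge32\beta$, so $|I|<|F|/2\le|M_g|$. Cut off the first $|F|/2$ vectors of this sequence. They form a perfect set that contains $I$. The other half consists of the rest of the sequence and of $(J\setminus I)\,R$. Both are free in that half, the latter by the points of type (b). So this half is perfect too. □

**Lemma 8:** A realization is perfect iff the network has a valid flow.

**Proof:** Suppose that $C$ is perfect. Descend the tree, keeping each position $S_v$ perfect and of size $H_v$. At a gate or a fork, some point halves $S_v$ into two perfect sets. By Lemma 6 it is a wide point of $v$. By Lemma 5 the invariant passes to the children, and at a gate the point chooses a pair with $a+b=f$. The chosen pairs form a valid flow.

Conversely, fix a valid flow. We show from the ends up that $S_v$ is perfect and has size $H_v$. At an end, $S_v$ consists of two free chains of length $H_v/2$. At a fork, use Lemma 5(1). At a gate, use Lemma 5(2) and Lemma 7. The root gives the result. □

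### 3.3 Two Realizations

A realization has $2^m$ narrow points and at most $t(2B+1)^2$ wide ones. Both realizations below can be constructed in time polynomial in $2^DB$ and the size of the network.

Call a class *sparse* if, on every three points, some *nonzero* pattern of values is missing. A sparse class has VC-dimension at most two.

**Lemma 9:** The standard realization is sparse.

**Proof:** Suppose that all seven nonzero patterns occur on three points. Then any two of them, $x$ and $y$, *cross*: the sets $x\cap y$, $x\setminus y$ and $y\setminus x$ are nonempty. Moreover, the third point $z$ splits each of these sets. A point of an end crosses no point, and two fork points do not cross. So at least two of the three points belong to gates.

**Case 1**, all three belong to one gate $g$: Each is the union of a prefix of $I_gM_gL_g$ and a prefix of $J_gR_g$. (If $I_g=J_g$, this set lies in all three points.) Each of the two sequences yields at most one pattern with exactly two ones. But there are three such patterns.

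**Case 2**, $x$ and $y$ belong to a gate $g$ and $z$ does not: We may assume that $x\setminus y\subseteq I_g\cup M_g\cup L_g$ and $y\setminus x\subseteq J_g\cup R_g$. A wire with at most one reader is split only by points of the gate that emits it. So it suffices to place one of the two differences inside such a wire.

If $g$ reads exactly one wire, then $y\setminus x\subseteq R_g$, and a right wire has at most one reader. Otherwise both wires of $g$ have at most one reader, and any two narrow points of $g$ are nested or disjoint. Hence $x$ or $y$ is wide and contains $I_g\cup J_g\cup M_g$. Accordingly, $y\setminus x\subseteq R_g$ or $x\setminus y\subseteq L_g$.

**Case 3**, the three points belong to distinct nodes: Let $x$ and $y$ belong to gates. Then $x\cap y$ consists of vectors owned by the upper gate and allotted to the lower one. No point of a third node splits such a set. □

**Lemma 10:** A planar network has a realization that is a quadrant class, with coordinates in $\{1,\dots,2^m\}$.

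**Proof:** We arrange the vectors in an ordered forest. Each chain is a downward path, with its first vector on top. The chains $L,M,R$ of the root gate start three trees, in this order. Let any other gate $g$ have first wire $e$ and second wire $e'$, where $e'=e$ if it reads one wire. Hang $L_g$ and $M_g$ from the last vector of $e$, and $R_g$ from the last vector of $e'$. Siblings are ordered as $L_g,M_g,R_g$. Finally, hang the two chains of an end from the last vector of the right wire of its parent. This wire has no reader.

The forest has three properties that follow from the construction by induction:

1. Nothing hangs from a heavy chain.
2. The wires of a frontier head disjoint subtrees, which appear from left to right in frontier order.
3. If $v$ is neither the root nor an end, then $V_v$ is the union of the subtrees headed by its frontier.

Let $c_1$ be the rank of $c$ in the left-to-right postorder, and $c_2$ its rank in the right-to-left postorder. Give a standard point $x$ the coordinates $x_i=\min_{c\in x}c_i$, and put
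$$\hat x=\{c\mid x_1\le c_1\text{ and }x_2\le c_2\}.$$
Now $c_1\ge c'_1$ iff $c$ equals $c'$, is an ancestor of $c'$, or lies to the right of $c'$. The second coordinate is symmetric. Therefore $\hat x$ consists of the members of $x$, their ancestors, and the vectors that lie to the right of one member and to the left of another. We verify Definition 5 for a point $x$ of a node $u$.

*Narrow points.* The set $x$ is a downward path, or such a path together with a prefix of $L_u$ next to $M_u$. No vector lies between two of its members. Indeed, $L_u$ and $M_u$ are consecutive siblings, and further chains hang only from last vectors. So $\hat x\setminus x$ consists of ancestors of members. These lie outside $V_u$ and in no heavy chain. This gives (R1) and (R3).

*Wide points.* If $u$ is a fork, each vector of $V_u\setminus x$ lies to the left of all of $x$ or to the right of all of $x$. If $u$ is a gate, the same holds for the subtrees of the frontier wires that $u$ does not read. The remaining vectors of $V_u\setminus x$ are proper descendants of the last member of $x$ in $L_u$, or of its last member in $R_u$. None of them is an ancestor of a member. The former lie to the right of no member, and the latter lie to the left of no member. This gives (R1).

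A heavy chain is either contained in $x$ or disjoint from it. In the second case it holds no ancestor of a member, and it lies entirely on one side of each member. This gives (R3).

*Incomparable nodes.* Let $u$ and $v$ lie in the subtrees of distinct children $u_0$ and $v_0$ of a fork. Then $x\subseteq V_{u_0}$ and $U_v\subseteq V_{v_0}$. If $u_0$ is the inner child, then $\hat x\subseteq\widehat{V_{u_0}}$, which misses $V_{v_0}$ by (R1) for the fork. If $u_0$ is the outer child, each member of $x$ lies to the left of all of $V_{v_0}$ or to the right of all of it. So $\hat x$ is constant on $V_{v_0}$. This gives (R2). □

### 3.4 From the K-dimension to Optimal Learning

The reduction of [FL98] from computing $K$ to optimal learning uses products of classes, and products raise the VC-dimension. We keep only their sum operator, and replace the product by a self-reduction, as in Selman's argument for P-selective sets [Sel79].

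The sum $C_0+C_1$ consists of disjoint copies of the two classes, each extended by zeros to the points of the other. It has one additional point, the *connector*, which is the set of vectors of the copy of $C_1$.

Sparse classes are closed under sums, since three pairwise crossing points must belong to one summand. Quadrant classes are also closed under sums. Place $C_1$ in a box below and to the right of a box containing $C_0$, and put the connector at the lower left corner of the box of $C_1$.

**Lemma 11:** (Frances and Litman [FL98]) Let $C_0,C_1$ be nonempty classes with $K(C_\delta)>K(C_{1-\delta})$. Let $z$ be the main connector of $W=(C_0+C_0)+(C_1+C_1)$. A learner that makes at most $K(W)$ mistakes on $W$ predicts $\delta$ when $z$ is the first point shown.

**Proof:** The connector shows that $K(C_i+C_i)\ge K(C_i)+1$. Equality holds because every point of $C_i+C_i$ lies within one copy. Put $k=K(C_\delta)$. Every point of $W$ has a side contained in one of the four copies or in $C_{1-\delta}+C_{1-\delta}$. Hence $K(W)\le k+1$. A learner that predicts $1-\delta$ can be told that it is wrong, and can then be forced to make $k+1$ further mistakes. □

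**Lemma 12:** Given a learner that is optimal on sparse classes, one can decide whether a network has a valid flow. For planar networks, a learner that is optimal on quadrant classes suffices. The learner is asked only for first-round predictions. Apart from these calls, the time is polynomial in $2^DB$ and the size of the network.

**Proof:** While some list has more than one pair, divide it into two nonempty parts. This gives two networks, and we use the same $B$, hence the same $m$, for both. Let $C_0$ and $C_1$ be their realizations from Lemma 9 or Lemma 10. Ask the learner for its prediction $\delta$ on the main connector of $W$, and keep network number $\delta$.

If the current network has a valid flow, then at least one of the two new networks has one. If exactly one does, then by Lemma 8 its class has K-dimension $m$, while the other class has a smaller K-dimension. By Lemma 11, we keep the network that has a valid flow. So the existence of a valid flow is preserved, and shrinking lists cannot create one.

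Each step removes at least one pair. When no list has more than one pair, we check validity directly. □

Lemmas 3, 8, 9 and 12, together with Theorem 1, give:

**Theorem 3:** The K-Dimension Problem is polynomially reducible to deciding whether $K(C)=\log|C|$ for classes of VC-dimension at most two. Optimal MB learning of such classes is polynomially equivalent to optimal MB learning of arbitrary classes.

We conclude with the result in the plane.

**Theorem 4:** Assume ETH. For quadrant classes of size $n$, no algorithm decides whether $K(C)=\log|C|$ in time $n^{o(\log n)}$, and no optimal MB learning algorithm runs in time $n^{o(\log n)}$ per round. The same holds for classes of halfplanes and for classes of axis-parallel rectangles, even when the geometric description is given along with the matrix.

**Proof:** ETH implies that 3-colorability of graphs with $s$ vertices cannot be decided in time $2^{o(s)}$ [IPZ01]. By Lemmas 4, 8, 10 and 12, either algorithm would decide it with $2^{O(\sqrt s)}$ calls on quadrant classes of size $n=2^{O(\sqrt s)}$. The total time would be $2^{o(s)}$.

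On a finite point set, a quadrant agrees with a rectangle. For halfplanes we use a known exponential change of scale (see [PT13]). Our coordinates are integers of magnitude $O(n)$, and for integers,
$$x_1\le c_1\ \text{ and }\ x_2\le c_2\iff 3^{-c_1}\,3^{x_1}+3^{-c_2}\,3^{x_2}\le2.$$
Move each point $x$ to $(3^{x_1},3^{x_2})$. Each vector becomes a halfplane, the matrix is unchanged, and all numbers have $O(n)$ bits. □
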